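# Long-run risk-averse dynamic programming for finite-state Markov decision processes: a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Markov decision models with finitely many states, compact control sets and continuous data, without any ergodicity assumption. Costs are evaluated by the Markov risk measure generated by a law invariant coherent measure of risk that is continuous with respect to probabilities. We give a one-step condition on this measure that is necessary and sufficient for the optimal risk per period to converge in every model. Under this condition, the limit is the largest solution of a system of optimality inequalities, and stationary policies are nearly optimal for all long horizons. If the condition fails, then in some model with costs in $[0,1]$ the normalized discounted value oscillates over nearly the whole interval, and in some model no policy is nearly optimal for all discount factors close to one. The Average Value at Risk, the Entropic Value at Risk and the expectiles satisfy the condition. Mean–semideviation measures of every finite order violate it, however small their positive risk coefficient.

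**Keywords** Markov risk measures · Long-run average risk · Vanishing discount · Stationary policies · Min–max Markov models

**Mathematics Subject Classification** Primary 90C40 · 49L20; Secondary 91A15 · 91G70

## 1 Introduction

The theory of Markov decision processes rests on three criteria: the finite horizon cost, the discounted cost, and the long-run average cost. For expected costs, finitely many states and compact control sets, the third is the common limit of the first two. Moreover, one stationary policy is nearly optimal for all long horizons, whatever the recurrence structure of the model; see [6,7,8,15]. Thus a controller with a long horizon does not need to know its length.

Ruszczyński [16] introduced Markov risk measures and developed risk-averse dynamic programming for the first two criteria, with compact control sets. His leading examples were the mean–semideviation measures and the Average Value at Risk.

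The results on the third criterion known to us restrict the model. Shen, Stannat and Obermayer [18] impose Doeblin and Lyapunov conditions. Grand-Clément, Petrik and Vieille [10] obtain stationary average optimal policies for rectangular min–max models with finite control sets; for the entropic criterion in finite models, see [14]. In stochastic games, normalized values converge when the data are finite [3] or the dynamic programming operator is definable [5]. They may diverge for compact action sets [19,20,21]. These counterexamples, however, design the actions of both players, whereas in a risk-averse model the opponent is dictated by the risk measure.

Our aim is to determine the risk measures for which the classical long-run theory survives. We do this for law invariant coherent measures that are continuous with respect to probabilities, and for finite-state models with compact control sets. Either the classical conclusions hold in every model, or they fail by almost the entire range of the costs in some model. The two examples of [16] fall on opposite sides.

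Section 2 sets up the model and exhibits the phenomenon with four states. In Sect. 3 we introduce separation of time scales and state the main theorem. Section 4 derives optimality inequalities and the existence of the limit, and Sect. 5 deals with stationary policies. In Sects. 6 and 7 we construct counterexamples for every measure that does not separate time scales. In Sect. 8 we decide the condition for the standard families of risk measures. Section 9 compares our results with those on min–max models.

## 2 Controlled Markov models

Let $\rho$ be a law invariant coherent measure of risk on the bounded random variables of an atomless probability space. Thus $\rho$ is convex, monotone and positively homogeneous, $\rho(Z+a)=\rho(Z)+a$ for constants $a$, and $\rho(Z)$ depends only on the law of $Z$. **Throughout the paper we also assume** that

$$\rho(\mathbb 1_A)\to0\quad\text{as}\quad P(A)\to 0. \tag{1}$$

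This holds whenever $\rho$ is the restriction of a finite coherent measure on $\mathscr L_p$ with $p<\infty$. It excludes the essential supremum. We shall use the standard inequality $\rho(\mathbb E[Z\mid\mathscr G])\le\rho(Z)$, valid for every sub-$\sigma$-algebra $\mathscr G$ [9, Sect. 4.5].

For a finite set $Y$, a probability vector $m$ on $Y$ and $v\in\mathbb R^Y$, put $\sigma(v,m)=\rho(v(\xi))$, where $\xi$ has law $m$. This is a risk transition mapping in the sense of [16]. It has the representation

$$\sigma(v,m)=\max_{\mu\in\mathscr A(m)}\langle v,\mu\rangle, \tag{2}$$

where $\mathscr A(m)$ is the convex compact set of probability vectors $\mu$ such that $\langle\cdot,\mu\rangle\le\sigma(\cdot,m)$. We write $\|\cdot\|$ for the maximum norm.

A *model* consists of a finite state space $\mathscr X$, nonempty compact metric control sets $U(x)$, and costs $c(x,u)$ and transition laws $Q(x,u)$ that are continuous in $u$. As in [16], a *policy* $\Pi$ chooses $u_n\in U(x_n)$ as a function of $x_1,\dots,x_n$. For $\alpha\in(0,1]$, its risk over $T$ periods is $J_{\alpha,T}(\Pi,x_1)=y_1(x_1)$, where $y_{T+1}=0$ and

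$$y_n(x_1,\dots,x_n)=c(x_n,u_n)+\alpha\,\sigma\big(y_{n+1}(x_1,\dots,x_n,\cdot),Q(x_n,u_n)\big).$$

For $\alpha<1$ let $J_\alpha=\lim_{T\to\infty}J_{\alpha,T}$. The optimal values are $v_\alpha=\inf_\Pi J_\alpha(\Pi,\cdot)$ and $V_T=\inf_\Pi J_{1,T}(\Pi,\cdot)$. Define

$$\mathfrak D_\alpha v(x)=\min_{u\in U(x)}\{c(x,u)+\alpha\sigma(v,Q(x,u))\}.$$

By [16, Theorems 2 and 4], $V_T=\mathfrak D_1^T0$, the vector $v_\alpha$ is the fixed point of the monotone contraction $\mathfrak D_\alpha$, and some stationary policy attains $v_\alpha$ at all states. The continuity required there follows from Lemma 1(a) below. Consequently,

$$z\le\mathfrak D_\alpha z\ \Rightarrow\ z\le v_\alpha,\qquad z\ge\mathfrak D_\alpha z\ \Rightarrow\ z\ge v_\alpha. \tag{3}$$

Suppose each $x_{n+1}$ is drawn from some $\nu_n\in\mathscr A(Q(x_n,u_n))$, chosen as a function of the history. Backward induction in (2) gives

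$$J_\alpha(\Pi,x_1)\ge\mathbb E\sum_{n\ge1}\alpha^{n-1}c(x_n,u_n). \tag{4}$$

**Definition 1** A policy $\Pi$ is *uniformly $\varepsilon$-optimal* if $(1-\alpha)\big(J_\alpha(\Pi,x)-v_\alpha(x)\big)\le\varepsilon$ for all $x$ and all $\alpha$ sufficiently close to 1.

*Example 1* A device has two operating states, with costs $-4$ and $4$ relative to a baseline. In both of them the controller chooses the probability $u$ of an irreversible modification. The modification leads to one of two equally likely absorbing states, with costs $-3$ and $3$. Otherwise, the next operating state is determined by a fair coin. Let $\rho(Z)=\mathbb EZ+\frac12\mathbb E(Z-\mathbb EZ)_+$.

The same control is optimal in both operating states. Under a constant control $u$ their values are $\mp4+g/(1-\alpha)$. With $\theta=u/(1-\alpha)$ and $g\in[0,3]$, the dynamic programming equation reads

$$\frac g\alpha=-\theta g+\frac\theta4(3-g+ug)+\frac{1-u}2\max\Big\{2+\frac{\theta g}2,\ \theta g\Big\}.$$

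Its solution is

$$g=\max\Big\{\frac{4-4u+3\theta}{4/\alpha+4\theta},\ \frac{3\theta}{4/\alpha+(3+u)\theta}\Big\}.$$

For small $u$ and $1-\alpha$, this is close to 1 when $\theta$ is very small or very large, but close to $4/5$ when $\theta=4$. The modification pays only when its rate is comparable to the discount rate.

Now let $U=\{0\}\cup\{2^{-k^2}:k\ge2\}$. If $1-\alpha$ is a quarter of an available control, the optimal $g$ is at most $4/5+o(1)$. If $1-\alpha$ is the geometric mean of two consecutive controls, it is at least $48/49-o(1)$. Hence $(1-\alpha)v_\alpha$ has no limit.

## 3 Separation of time scales

Whenever a subset $S\subset Y$ is under discussion, $e$ denotes the indicator of $Y\setminus S$.

**Lemma 1**

(a) *The function $\sigma$ is continuous, $\mathscr A$ is continuous in the Hausdorff metric, and the elements of $\mathscr A(m)$ vanish wherever $m$ does.*

(b) *If $\mu(B)=1$ for some $\mu\in\mathscr A(m)$, then $m(\cdot\mid B)\in\mathscr A(m)$.*

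(c) *For $y\in Y$ and $p\in[0,1]$, we have $\sigma(v,(1-p)m+p\mathbb 1_y)\ge(1-p)\sigma(v,m)+pv(y)$.*

(d) *Let $S=\{w=0\}$. If $\sigma(w,m)\ge0$ and $m(w>0)>0$, then $\sigma(w+\delta e,m)>0$ for all $\delta>0$.*

*Proof* (a) Couple $\xi\sim m$ and $\xi'\sim m'$ so that $P(\xi\ne\xi')$ is minimal. Subadditivity gives $|\sigma(v,m)-\sigma(v,m')|\le2\|v\|\rho(\mathbb 1_{\xi\neq\xi'})$. Together with (1) and Lipschitz continuity in $v$, this proves both continuity statements. If $m(y)=0$, then $\sigma(\mathbb 1_y,m)=0$, which proves the last one.

(b) Let $\bar v$ be the conditional expectation of $v$ under $m$, given the partition $\{B,Y\setminus B\}$. Then $\langle v,m(\cdot\mid B)\rangle=\langle\bar v,\mu\rangle\le\sigma(\bar v,m)\le\sigma(v,m)$.

(c) Let $Z=v(y)$ on an event of probability $p$ independent of $\xi\sim m$, and $Z=v(\xi)$ otherwise. Apply $\rho(Z)\ge\rho(\mathbb E[Z\mid\xi])$.

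(d) Take $\mu\in\mathscr A(m)$ with $\langle w,\mu\rangle\ge0$. If $\mu(S)<1$, then $\langle w+\delta e,\mu\rangle>0$. If $\mu(S)=1$, then (b) with $B=\{w\ge0\}$ gives $\sigma(w,m)>0$. □

The discounted theory of [16] requires lower semicontinuity of $\mathscr A$. The long-run theory requires lower semicontinuity subject to one linear constraint.

**Definition 2** The measure $\rho$ *separates time scales* if the following holds for every finite $Y$, every $S\subset Y$, every $w\in\mathbb R^Y$ vanishing on $S$, and every $\delta>0$. Whenever

$$m_k\to m,\qquad\sigma(w,m_k)\ge0\ \text{ for all }k,\qquad\mu\in\mathscr A(m),\qquad\mu(S)=1, \tag{5}$$

there exist $\mu_k\in\mathscr A(m_k)$ such that $\mu_k\to\mu$ and $\langle w+\delta e,\mu_k\rangle\ge0$.

Here $S$ represents ordinary operation, and $w$ is a gamble on leaving it. The definition asks that a pessimistic view of this gamble be compatible with every admissible view $\mu$ of ordinary operation. In the equivalent form below, a gamble that is unfavorable on its own cannot hedge operating risk.

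**Lemma 2** *The measure $\rho$ separates time scales if and only if, for all data as in Definition 2 satisfying (5), all $h\in\mathbb R^Y$ and all $t_k\to\infty$,*

$$\liminf_{k\to\infty}\sigma\big(t_k(w+\delta e)+h,\,m_k\big)\ge\langle h,\mu\rangle. \tag{6}$$

*Proof* Necessity follows by inserting $\mu_k$ in (2).

Conversely, suppose Definition 2 fails. The sets $C_k=\{\nu\in\mathscr A(m_k):\langle w+\delta e,\nu\rangle\ge0\}$ are nonempty, convex and compact. Along a subsequence, their distances from $\mu$ are bounded away from zero. Separate them from $\mu$ by unit vectors and pass to a limit $h$ of these vectors. For some $\gamma>0$ and all large $k$ in a further subsequence,

$$\inf_{t\ge0}\sigma(t(w+\delta e)+h,m_k)=\max_{\nu\in C_k}\langle h,\nu\rangle<\langle h,\mu\rangle-\gamma,$$

where the equality is the minimax theorem. Choose $t_k$ at which the function under the infimum is smaller than $\langle h,\mu\rangle-\gamma$. A finite limit point $t$ of this sequence would give $\sigma(t(w+\delta e)+h,m)<\langle t(w+\delta e)+h,\mu\rangle$, contrary to (2). Thus $t_k\to\infty$, and (6) fails. □

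We can now state the main result. Its proof is completed in Sect. 7.

**Theorem 1** *For a law invariant coherent measure $\rho$ satisfying (1), the following statements are equivalent:*

(i) *$\rho$ separates time scales;*

(ii) *in every model, $(1-\alpha)v_\alpha$ converges as $\alpha\uparrow1$;*

(iii) *in every model, $V_T/T$ converges as $T\to\infty$;*

(iv) *every model has a uniformly $\varepsilon$-optimal stationary policy for each $\varepsilon>0$;*

(v) *every model has a uniformly $\varepsilon$-optimal policy, possibly history-dependent, for each $\varepsilon>0$.*

## 4 Long-run problem: optimality inequalities

For $g\in\mathbb R^{\mathscr X}$ define

$$U_g(x)=\{u\in U(x):Q(x,u)(\{g>g(x)\})=0\},$$
$$\mathscr A_g(x,u)=\{\mu\in\mathscr A(Q(x,u)):\mu(\{g=g(x)\})=1\}.$$

The set $U_g(x)$ is compact, and may be empty. We call $g$ *feasible* if

$$\sigma(g,Q(x,u))\ge g(x),\qquad x\in\mathscr X,\ u\in U(x), \tag{7}$$

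and for every $\varepsilon>0$ there exists $h\in\mathbb R^{\mathscr X}$ such that

$$c(x,u)+\max_{\mu\in\mathscr A_g(x,u)}\langle h,\mu\rangle\ge g(x)+h(x)-\varepsilon,\qquad x\in\mathscr X,\ u\in U_g(x). \tag{8}$$

By (7) and Lemma 1(a), the sets $\mathscr A_g(x,u)$ in (8) are nonempty. The system is a risk-averse counterpart of the multichain inequalities of [11,15].

**Theorem 2** *If $\rho$ separates time scales, then in every model the limit $\hat g=\lim_{\alpha\uparrow1}(1-\alpha)v_\alpha$ exists and is the largest feasible vector.*

The proof rests on two lemmas, in which $\rho$ is assumed to separate time scales.

**Lemma 3** *If $g$ is feasible, then $g\le\liminf_{\alpha\uparrow1}(1-\alpha)v_\alpha$.*

*Proof* Fix $\varepsilon>0$ and take $h$ from (8). Let $f=\chi(g)$, where $\chi$ is strictly convex with positive derivative on an interval containing the values of $g$, and $\|f-g\|\le\varepsilon$. We claim that for all sufficiently large $t$, all $x$ and all $u\in U(x)$,

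$$c(x,u)+\sigma\big(t(f-f(x))+h,\,Q(x,u)\big)\ge g(x)+h(x)-2\varepsilon. \tag{9}$$

Otherwise (9) fails at one state $x$, along some $t_k\to\infty$ and $u_k\to u$. Put

$$w=\chi'(g(x))\,(g-g(x)),\quad S=\{w=0\},\quad m_k=Q(x,u_k),\quad m=Q(x,u).$$

Strict convexity gives $f-f(x)\ge w+\delta e$ for some $\delta>0$. By (7), $\sigma(w,m_k)\ge0$ and $\sigma(w,m)\ge0$.

If $u\notin U_g(x)$, then $\sigma(w+\delta e,m)>0$ by Lemma 1(d), and the left side of (9) tends to infinity. If $u\in U_g(x)$, then (6) and (8) show that its lower limit is at least $g(x)+h(x)-\varepsilon$. Both cases give a contradiction, and (9) follows.

Now let $z=(f-4\varepsilon)/(1-\alpha)+h/\alpha$. Inequality (9) with $t=\alpha/(1-\alpha)$ yields

$$\mathfrak D_\alpha z\ge z+\varepsilon-\frac{1-\alpha}{\alpha}\,h\ge z$$

for $\alpha$ close to 1. By (3), $\liminf(1-\alpha)v_\alpha\ge g-5\varepsilon$. □

**Lemma 4** *Every limit point $g$ of $(1-\alpha)v_\alpha$, as $\alpha\uparrow1$, is feasible.*

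*Proof* Multiplying $v_\alpha=\mathfrak D_\alpha v_\alpha$ by $1-\alpha$ and passing to the limit gives (7).

The inequalities (8) do not link different level sets of $g$. We therefore fix a value $a$ of $g$ and put $S=\{g=a\}$ and $L=\{g<a\}$. For $x\in S$, $u\in U_g(x)$ and $h\in\mathbb R^S$, extended by zero, let

$$\tau(h,x,u)=\max_{\mu\in\mathscr A_g(x,u)}\langle h,\mu\rangle=\lim_{t\to\infty}\sigma(h-t\mathbb 1_L,Q(x,u)). \tag{10}$$

The second equality follows from (2) and compactness. The multifunction $\mathscr A_g(x,\cdot)$ is lower semicontinuous on $U_g(x)$. Indeed, apply Definition 2 with $w=-2\cdot\mathbb 1_L$ and $\delta=1$. The resulting $\mu_k$ are carried by $S\cup L$, so the constraint forces $\mu_k(S)=1$.

Let $y_\alpha\in\mathbb R^S$ solve the contractive equation

$$y_\alpha(x)=\min\Big\{\frac a{1-\alpha},\ \inf_{u\in U_g(x)}\big[c(x,u)+\alpha\tau(y_\alpha,x,u)\big]\Big\},$$

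with $\inf\emptyset=+\infty$, and set $\gamma_\alpha=(1-\alpha)\min_S y_\alpha$. If $\gamma_\alpha\ge a-\varepsilon$ for some $\alpha$, then $h=\alpha y_\alpha$ satisfies (8) on $S$. Suppose, to the contrary, that $\gamma_\alpha<a-\varepsilon$ for all $\alpha$.

We use relative values, as in [17]. Choose $\alpha_k\uparrow1$ so that the bounded sequence $\gamma_{\alpha_k}$ tends to some $\gamma\le a-\varepsilon$, and

$$h_k:=y_{\alpha_k}-\min_S y_{\alpha_k}\to h\in[0,\infty]^S.$$

The set $B=\{h<\infty\}$ is nonempty. For $x\in B$ we have $(1-\alpha_k)y_{\alpha_k}(x)\to\gamma<a$. Hence, for large $k$, there are $u_k\in U_g(x)$ with

$$c(x,u_k)+\alpha_k\tau(h_k,x,u_k)\le\gamma_{\alpha_k}+h_k(x)+1/k.$$

Let $\pi(x)\in U_g(x)$ be a limit point of $u_k$. Lower semicontinuity and $h_k\ge0$ give

$$c(x,\pi(x))+\langle h,\mu\rangle\le\gamma+h(x),\qquad x\in B,\ \mu\in\mathscr A_g(x,\pi(x)), \tag{11}$$

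with $0\cdot\infty=0$. By Lemma 1(b), we may take for $\mu$ the law $Q(x,\pi(x))$ conditioned on $S$. The right side of (11) is finite, so $Q(x,\pi(x))$ is carried by $B\cup L$. We redefine $h$ to be zero outside $B$, which does not affect (11).

Finally, let $\beta_j\uparrow1$ satisfy $(1-\beta_j)v_{\beta_j}\to g$, and put $M_j=\max_B(v_{\beta_j}-h)$. Along a subsequence the maximum is attained at a fixed state $x$. We have $(1-\beta_j)M_j\to a$, and thus $v_{\beta_j}\le M_j+h-t_j\mathbb 1_L$ on $B\cup L$ for some $t_j\to\infty$. Therefore

$$M_j+h(x)=v_{\beta_j}(x)\le c(x,\pi(x))+\beta_jM_j+\beta_j\sigma\big(h-t_j\mathbb 1_L,Q(x,\pi(x))\big).$$

Subtract $\beta_jM_j$ and pass to the limit. By (10) and (11) we obtain $a\le\gamma$, a contradiction. □

*Proof of Theorem 2* The family $(1-\alpha)v_\alpha$ is bounded. Each of its limit points is feasible by Lemma 4, and so is at most the lower limit by Lemma 3. Hence the limit exists, is feasible, and dominates all feasible vectors. □

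## 5 Stationary policies

The next lemma converts a failure of stationary policies into a failure of convergence. Sparse action sets were used to produce oscillations in [19,21].

**Lemma 5** *Let $\pi_k\to\pi_\infty$ be stationary policies, and let $b\in(-\infty,+\infty]^{\mathscr X}$. Suppose that for every stationary policy $\pi$ there is a state $x$ with*

$$\liminf_{\alpha\uparrow1}(1-\alpha)J_\alpha(\pi,x)>b(x).$$

*Then there is an infinite $K\subset\mathbb N$ such that the optimal value $v'_\alpha$ of the model with control sets $\{\pi_k(x):k\in K\cup\{\infty\}\}$ satisfies $\limsup_{\alpha\uparrow1}(1-\alpha)v'_\alpha(x)\ge b(x)$ at some state $x$.*

*Proof* We construct $K=\{k_1<k_2<\cdots\}$ inductively, with $k_1=1$. The model whose controls are those of $\pi_\infty,\pi_{k_1},\dots,\pi_{k_j}$ has finitely many stationary policies, and for each discount factor one of them is optimal. Hence, for some $\beta_j\in(1-1/j,1)$, its optimal value $v^j$ satisfies $(1-\beta_j)v^j(x_j)>b(x_j)$ at some state $x_j$.

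By continuity, there is $k_{j+1}>k_j$ such that

$$c(x,\pi_k(x))+\beta_j\sigma\big(v^j,Q(x,\pi_k(x))\big)\ge v^j(x)-1/j$$

for all $x$ and all $k\ge k_{j+1}$. In the final model, (3) applies to $z=v^j-1/(j(1-\beta_j))$ and gives $(1-\beta_j)v'_{\beta_j}(x_j)>b(x_j)-1/j$. Some state occurs infinitely often among the $x_j$. □

**Proposition 1** *Statement (ii) of Theorem 1 implies statement (iv).*

*Proof* By (ii), the limit $\hat g$ exists. Applied to models with one control per state, (ii) also shows that $g^\pi=\lim(1-\alpha)J_\alpha(\pi,\cdot)$ exists for each stationary $\pi$. If no stationary policy is uniformly $\varepsilon$-optimal, then each $\pi$ has a state at which $g^\pi\ge\hat g+\varepsilon$.

Take $\alpha_k\uparrow1$ and corresponding optimal stationary policies $\pi_k$. By compactness we may assume that they converge. Apply Lemma 5 with $b=\hat g+\varepsilon/2$. In the resulting model $v'_{\alpha_k}=v_{\alpha_k}$ for $k\in K$, so $\hat g$ is a limit point of $(1-\alpha)v'_\alpha$. By the lemma it is not the limit, which contradicts (ii). □

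## 6 Oscillation of optimal values

We first put a violation of Definition 2 into a convenient form.

**Lemma 6** *Suppose $\rho$ does not separate time scales. Then there exist data satisfying (5), a vector $h$ vanishing outside $S$, a number $\delta\in(0,1/4]$ and a sequence $2\le t_k\to\infty$ such that, for all $k$,*

$$\langle h,\mu\rangle=0,\qquad\sigma(w,m_k)>0,\qquad\sigma\big(t_k(w+2\delta e)+h,\,m_k\big)\le-3. \tag{12}$$

*Proof* By Lemma 2, there are $\gamma,\delta_0>0$ such that $\sigma(t_k(w+\delta_0e)+h,m_k)\le\langle h,\mu\rangle-\gamma$ along a subsequence. Choose $\delta\le1/4$ with $0<2\delta<\delta_0$, and replace $h$ by $(h-\langle h,\mu\rangle)\mathbb 1_S$. For large $k$, the term $t_k(\delta_0-2\delta)e$ absorbs the change outside $S$, so the last expression in (12) is at most $-\gamma$. Multiplying $h$ and $t_k$ by $4/\gamma$ makes it at most $-4$.

Add to $Y$ an outcome $y\notin S$ with $w(y)=1$, and replace $m_k$ by $(1-p_k)m_k+p_k\mathbb 1_y$ with $p_k>0$. Lemma 1(c) gives $\sigma(w,m_k)>0$. By Lemma 1(a), the last inequality in (12) holds if $p_k\to0$ fast enough. □

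Any violation, however slight, can be amplified to almost the full range of the costs.

**Theorem 3** *Suppose $\rho$ does not separate time scales. For every $\varepsilon\in(0,1)$ there exist a model with control sets $[0,1]$ and costs in $[0,1]$, and a state $x$, such that*

$$\liminf_{\alpha\uparrow1}(1-\alpha)v_\alpha(x)\le\varepsilon,\qquad\limsup_{\alpha\uparrow1}(1-\alpha)v_\alpha(x)\ge1-\varepsilon.$$

*Moreover, every stationary policy $\pi$ satisfies $\liminf_{\alpha\uparrow1}(1-\alpha)J_\alpha(\pi,x)>1-\varepsilon$.*

*Proof* Take the data of Lemma 6 and put $\eta=\varepsilon/4$.

*Step 1: making the gamble almost fair.* The function $\psi_k(b)=t_k\sigma(w+be,m_k)$ is convex and nondecreasing, with

$$\psi_k(-\|w\|)\le0<\psi_k(0),\qquad\psi_k(2\delta)\le\|h\|.$$

Let $b_k\in[-\|w\|,0)$ be its largest zero, and pass to a subsequence with $b_k\to b_*$. Convexity gives $\psi_k(b)\le\|h\|(b-b_k)/(2\delta)$ on $[b_k,2\delta]$. Thus, for a sufficiently small $\zeta\in(0,\delta/2)$ and all large $k$,

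$$\psi_k(b_*+\zeta)>0,\qquad\psi_k(b_*+3\zeta)\le\eta.$$

Choose a rational vector between $w+(b_*+2\zeta)e$ and $w+(b_*+3\zeta)e$. Multiply it by a common denominator to obtain an integer vector $\bar w$, and divide $t_k$ by that denominator. Let $\bar h=(\lfloor h\rfloor+1)\mathbb 1_S$. Then $d=\langle\bar h,\mu\rangle>0$. After discarding finitely many $k$, we have $t_k\ge2$ and, for some $\bar\delta>0$,

$$\sigma(\bar w-\bar\delta e,m_k)>0,\qquad\sigma(t_k\bar w,m_k)\le\eta,\qquad\sigma(t_k\bar w+\bar h,m_k)\le-1. \tag{13}$$

By convexity,

$$\sigma(t_k\bar w+\theta\bar h,m_k)\le\eta-\theta,\qquad\theta\in[0,1]. \tag{14}$$

*Step 2: the model.* Put $D=\|\bar w\|$, $H=\|\bar h\|$ and $\beta=\min\{1/D,\bar\delta/D^2\}$. Choose positive integers $M$, $i_0$ and $N$ such that

$$\frac{H^2}{2M}\le\eta,\qquad\frac{H^2}{2dM}\le\eta,\qquad\exp(-\beta i_0)\le\eta,\qquad\frac{i_0+D}N\le\eta.$$

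The states are the integer pairs $(i,j)$ with $-D\le i\le N+D$ and $0\le j\le M$, and $x=(i_0,0)$. States with $i\le0$ are absorbing with cost 0. States with $i\ge N$ are absorbing with cost 1. The remaining, *interior* states have cost $j/M$.

For now the control set is the compact space $\mathbb N\cup\{\infty\}$, and $m_\infty=m$. At an interior state, control $k$ draws $y\sim m_k$ and leads to $(i+\bar w(y),j')$, where $j'$ is the projection of $j+\bar h(y)$ on $[0,M]$.

*Step 3: discount factors with small risk.* Let $1-\alpha_k=1/(Nt_k)$ and

$$z(i,j)=t_k(i+D)+\frac{j^2}{2M}\ge0.$$

Since $(j')^2\le(j+\bar h(y))^2$, the increment of $z$ at an interior state is at most $t_k\bar w(y)+(j/M)\bar h(y)+\eta$. Under control $k$, inequality (14) therefore gives $c+\alpha_k\sigma(z,Q)\le z+2\eta$ at interior states. At absorbing states $c\le(1-\alpha_k)z$. By (3), $v_{\alpha_k}\le z+2\eta/(1-\alpha_k)$, and so

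$$(1-\alpha_k)v_{\alpha_k}(x)\le3\eta. \tag{15}$$

This estimate uses only control $k$.

*Step 4: stationary policies.* By (13), choose $q_k\in\mathscr A(m_k)$ with $\langle\bar w,q_k\rangle>\bar\delta\langle e,q_k\rangle$. Put $q_\infty=\mu$. Given a stationary policy, draw $y$ from $q_k$ whenever control $k$ is used. This defines a finite Markov chain to which (4) applies.

For every $k\le\infty$,

$$\langle\exp(-\beta\bar w),q_k\rangle\le1-\beta\langle\bar w,q_k\rangle+\beta^2D^2\langle e,q_k\rangle\le1.$$

Thus $\exp(-\beta i)$ is a supermartingale, and the probability of absorption at cost 0 is at most $\eta$.

Consider a recurrent class of interior states, under its invariant law. The mean increment of $i$ is zero. Every finite control gives a positive mean increment, and control $\infty$ gives zero, so only control $\infty$ is used in the class. Taking expectations in $(M-j')^2\le(M-j-\bar h(y))^2$ then gives $2d\,\mathbb E(M-j)\le H^2$. The mean cost in the class is thus at least $1-\eta$. By (4),

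$$\liminf_{\alpha\uparrow1}(1-\alpha)J_\alpha(\pi,x)\ge(1-\eta)^2>1-\varepsilon.$$

*Step 5: the control set.* Apply Lemma 5 to the constant policies $k$, with $b(x)=1-\varepsilon$ and $b=+\infty$ elsewhere. In view of (15), the resulting model satisfies all the asserted inequalities. Relabel its controls as $1,\frac12,\frac13,\dots$ and $0$.

It remains to fill the gaps between them. Let $Q$ and $Q'$ be the transition laws of two consecutive controls at some state. Join them by first moving the mass $(Q-Q')_+$ continuously to the state $(N,0)$, and then moving it from there to $(Q'-Q)_+$. The kernel obtained is continuous on $[0,1]$, because the moved mass tends to zero as the control tends to zero.

Each new law arises from an old one by moving mass to $(N,0)$, where every value function attains its maximum $1/(1-\alpha)$. By monotonicity and law invariance, this cannot decrease the risk of a value function. By (3), the optimal values are unchanged, and each stationary policy is at least as costly as one of the old ones. □

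## 7 History-dependent policies

Memory does not restore uniform optimality. The proof borrows from the Big Match [4] the observation that only a bounded amount of absorption probability can ever be spent.

**Theorem 4** *If $\rho$ does not separate time scales, then for some model and some $\varepsilon>0$ no policy is uniformly $\varepsilon$-optimal.*

*Proof* Take the data of Lemma 6. The state space is $Y$, and the cost is $c=w+h$. States outside $S$ are absorbing. At states of $S$, control $k\in\mathbb N\cup\{\infty\}$ has transition law $m_k$, with $m_\infty=m$. We start in $S$. The controls will be restricted to a subsequence below.

*Upper bounds.* Suppose $t\ge2$, $a\in[0,1/2]$ and $\sigma(t(w+ae)+h,m_k)\le-1$. Let $\alpha=1-1/t$ and $z=h+t(w+ae-a)$. Outside $S$ we have $c+\alpha z=z$. On $S$,

$$c+\alpha\sigma(z,m_k)\le h-\alpha-\alpha ta=z+a-\alpha\le z.$$

Hence $(1-\alpha)v_\alpha\le-a+\|h\|/t$ on $S$.

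By (12), the continuous function $t\mapsto\sigma(t(w+\delta e)+h,m_k)$ is at most $-3$ at $t_k$ and tends to infinity. It therefore equals $-1$ at some $s_k>t_k$. With $\alpha_k=1-1/t_k$ and $\beta_k=1-1/s_k$, we obtain on $S$

$$(1-\alpha_k)v_{\alpha_k}\le-2\delta+o(1),\qquad(1-\beta_k)v_{\beta_k}\le-\delta+o(1). \tag{16}$$

Let $q_k\in\mathscr A(m_k)$ attain the maximum in (2) at $t=s_k$. Comparing the values at $s_k$ and $t_k$ gives

$$\langle w+\delta e,q_k\rangle\ge1/s_k. \tag{17}$$

*Choice of transition laws.* By Lemma 1(a), choose $\mu_k\in\mathscr A(m_k)$ with $\mu_k\to\mu$. Fix $\eta>0$. Pass inductively to a subsequence, and relabel it, so that $s_k$ increases and

$$\sum_k\ell_k\,|\langle w+\delta e,\mu_k\rangle|\le\eta,\qquad\text{where }\ \ell_1=1,\quad\ell_{k+1}=(k+1)\lceil s_k\rceil.$$

This is possible because $\ell_k$ depends only on earlier terms and $\langle w+\delta e,\mu_k\rangle\to0$. Keep only these controls and $\infty$. The bounds (16) remain valid.

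Fix a policy $\Pi$. If $x_n\in S$ and $u_n=k<\infty$, draw $x_{n+1}$ from $\mu_k$ when $n\le\ell_k$, and from $q_k$ when $n>\ell_k$. Under control $\infty$, draw it from $\mu$. Let $E_n$ be the event that one of the laws $q_k$ is used at time $n$, and let $p$ be the probability of ever leaving $S$.

The process $(w+\delta e)(x_n)$ is bounded, starts at zero, and changes only upon absorption. Summing its expected increments and using (17), we get

$$\mathbb E\big[(w+\delta e)(x_{T+1})\big]\ge\sum_{n\le T}\mathbb E\big[\mathbb 1_{E_n}/s_{u_n}\big]-\eta.$$

Consequently,

$$\sum_{n\ge1}\mathbb E\big[\mathbb 1_{E_n}/s_{u_n}\big]<\infty,\qquad\mathbb E\,w(x_n)\ge-\delta p-\eta\ \text{ for all }n. \tag{18}$$

*Lower bounds.* Since $h$ vanishes outside $S$, inequalities (4) and (18) give

$$\liminf_k(1-\alpha_k)J_{\alpha_k}(\Pi,x_1)\ge-\delta p-\eta-\|h\|(1-p). \tag{19}$$

Along $\beta_k$ the last term can be dropped. Indeed, $\langle h,\mu_k\rangle\to0$, and $\mu_k$ is used at time $n$ only if $\ell_k\ge n$. Therefore $\mathbb E\,h(x_{n+1})\ge-\|h\|P(E_n)-o(1)$ as $n\to\infty$. If $n\le\ell_{k+1}$, then $u_n\le k$ on $E_n$, and thus

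$$(1-\beta_k)\sum_{n\ge1}\beta_k^nP(E_n)\le\beta_k^{\ell_{k+1}}+\sum_{n\ge1}\mathbb E\Big[\mathbb 1_{E_n}\min\Big\{\frac1{s_k},\frac1{s_{u_n}}\Big\}\Big].$$

The first term on the right is at most $\exp(-k-1)$. The second tends to zero by (18) and dominated convergence. Hence

$$\liminf_k(1-\beta_k)J_{\beta_k}(\Pi,x_1)\ge-\delta p-\eta. \tag{20}$$

Combining (16), (19) and (20), we conclude that

$$\begin{aligned}\limsup_{\alpha\uparrow1}(1-\alpha)\big(J_\alpha(\Pi,x_1)-v_\alpha(x_1)\big)&\ge\max\{\delta-\|h\|(1-p),\ \delta(1-p)\}-\eta\\&\ge\frac{\delta^2}{\delta+\|h\|}-\eta.\end{aligned}$$

For small $\eta$ this is a positive number independent of $\Pi$. □

To pass to finite horizons we use the Tauberian theorem of Ziliotto [22]. Let $\Psi$ be a nonexpansive map of a Banach space such that, for some constant $C$,

$$\|\lambda\Psi(f/\lambda)-\lambda'\Psi(f/\lambda')\|\le C|\lambda-\lambda'|\quad\text{for all }f\text{ and all }\lambda,\lambda'\in(0,1].$$

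Let $f_\lambda=\lambda\Psi((1-\lambda)f_\lambda/\lambda)$. The theorem states that $\Psi^T(0)/T$ converges as $T\to\infty$ if and only if $f_\lambda$ converges as $\lambda\downarrow0$, and that the limits then agree. The map $\Psi=\mathfrak D_1$ satisfies the hypothesis with $C=\max|c|$, and $f_{1-\alpha}=(1-\alpha)v_\alpha$.

*Proof of Theorem 1* Theorem 2 gives (i)⇒(ii), and Proposition 1 gives (ii)⇒(iv). The implication (iv)⇒(v) is immediate, and Theorem 4 gives (v)⇒(i). The Tauberian theorem gives (ii)⇔(iii). □

**Corollary 1** *If $\rho$ separates time scales, then $V_T/T\to\hat g$ in every model. For each $\varepsilon>0$ there is a stationary policy $\pi$ such that, for all states $x$ and all policies $\Pi$,*

$$\lim_{T\to\infty}\frac{J_{1,T}(\pi,x)}T\le\hat g(x)+\varepsilon\le\liminf_{T\to\infty}\frac{J_{1,T}(\Pi,x)}T+\varepsilon.$$

*Proof* Take $\pi$ from Theorem 1(iv). Apply Theorem 2 and the Tauberian theorem to the model and to its restriction to $\pi$. □

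## 8 Standard measures of risk

A *spectrum* is a nondecreasing probability density $\varphi$ on $(0,1)$. It defines the spectral measure $\rho_\varphi(Z)=\int_0^1F_Z^{-1}(p)\varphi(p)\,dp$. Examples are the Average Value at Risk and its mixtures with the expectation.

A *divergence measure* has the form

$$\rho(Z)=\sup\{\mathbb E[DZ]:D\ge0,\ \mathbb ED=1,\ \mathbb Ef(D)\le b\},\qquad b>0.$$

We require $f$ to be finite, continuous and strictly convex on $[0,\infty)$, with $f(1)=0$ and $f(z)/z\to\infty$ as $z\to\infty$. This covers the Entropic Value at Risk [1] and the higher moment measures [12]. Both families satisfy (1), by uniform integrability of their densities.

**Theorem 5**

(a) *Every spectral measure separates time scales.*

(b) *Every divergence measure with $f$ as above separates time scales.*

(c) *For every $r\in[1,\infty)$ and $\kappa\in(0,1]$, the mean–semideviation measure $\mathbb EZ+\kappa\big(\mathbb E(Z-\mathbb EZ)_+^r\big)^{1/r}$ does not separate time scales.*

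*Proof* We use Lemma 2.

(a) Let $\tilde h$ equal $h$ on $S$, $-\|h\|$ on $\{w<0\}$, and $\|h\|$ elsewhere. Then $\tilde h$ and $w$ are comonotone, and $t_k(w+\delta e)+h\ge t_kw+\tilde h$ for large $k$. Spectral measures are additive on comonotone variables, so

$$\sigma(t_k(w+\delta e)+h,m_k)\ge t_k\sigma(w,m_k)+\sigma(\tilde h,m_k)\ge\sigma(\tilde h,m_k).$$

The last expression tends to $\sigma(\tilde h,m)\ge\langle h,\mu\rangle$.

(b) By Jensen's inequality, $\mathscr A(m)$ consists of the laws $\mu\ll m$ for which $I(\mu,m)=\sum_ym(y)f(\mu(y)/m(y))\le b$. Let $F=\{\mu\in\mathscr A(m):\mu(S)=1\}$.

Suppose $\mu\in F$ and $I(\mu,m)<b$. Let $\mu_k(y)$ be proportional to $m_k(y)\mu(y)/m(y)$, with $0/0=0$. Then $\mu_k\to\mu$, $\mu_k(S)=1$, and $I(\mu_k,m_k)<b$ for large $k$. This proves (6) for such $\mu$. If $F$ contains one such law, then these laws are dense in $F$ by convexity, and (6) holds on all of $F$.

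Otherwise $I(\cdot,m)=b$ on $F$, and strict convexity gives $F=\{\mu\}$. If $\sigma(w+\delta e,m)>0$, the left side of (6) is infinite. If not, choose $\nu_k\in\mathscr A(m_k)$ with $\langle w,\nu_k\rangle\ge0$. Every limit point $\nu$ satisfies $\delta\langle e,\nu\rangle\le\langle w+\delta e,\nu\rangle\le0$, and so belongs to $F$. Thus $\nu_k\to\mu$, which proves (6).

(c) Let $Y=\{1,2,3,4\}$, $S=\{1,2\}$, $h=(-1,1,0,0)$ and $w=(0,0,1,-1)$. For $L\ge1$ define $B>0$ by $B^r=L^r(\kappa^{-r}-1)+L^{r-2}$. For large integers $t$ let

$$m_t(3)=(B/t)^r,\qquad m_t(4)=(B/t)^r+L/t,$$

and split the remaining mass equally between 1 and 2. Then $m_t\to m=(\frac12,\frac12,0,0)$. The vector $tw+\theta h$ has mean $-L$, and for $\theta\in\{0,1\}$,

$$\sigma(tw+\theta h,m_t)\to\Lambda(\theta)=-L+\kappa\Big(B^r+\frac{(L+\theta)^r+(L-\theta)^r}2\Big)^{1/r}.$$

We have $\Lambda(0)>0$, so $\sigma(w,m_t)>0$ for large $t$. Also, $\Lambda(1)=O(1/L)$ as $L\to\infty$. Fix $L$ such that $\Lambda(1)<\kappa2^{-1/r}=\sigma(h,m)$.

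Since $w+\delta e=(1-\delta)w+2\delta\mathbb 1_3$ and $\sigma(t\mathbb 1_3,m_t)\le B^r+B$, subadditivity gives

$$\limsup_{t\to\infty}\sigma\big(t(w+\delta e)+(1-\delta)h,m_t\big)\le(1-\delta)\Lambda(1)+2\delta(B^r+B).$$

For small $\delta$ this is less than $\sigma((1-\delta)h,m)$. Thus (6) fails for the vector $(1-\delta)h$ and a maximizing $\mu\in\mathscr A(m)$. □

When the densities are uniformly bounded above and away from zero, the condition can be read off the Kusuoka representation [13]. Let $\Phi$ be the set of spectra with $\rho_\varphi\le\rho$, and put

$$R(\varphi)=\frac{\varphi(1-)}{\varphi(0+)},\qquad R^*=\sup_{\varphi\in\Phi}R(\varphi).$$

The number $R(\varphi)$ is the rate at which $\varphi$ trades rare losses against rare gains.

**Theorem 6** *Suppose $R^*<\infty$. Then $\rho$ separates time scales if and only if*

$$\rho=\sup\{\rho_\varphi:\varphi\in\Phi,\ R(\varphi)\ge r\}\qquad\text{for every }r\in(0,R^*). \tag{21}$$

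*Proof* We use two facts. First, if $\varphi\in\Phi$ and $Y$ is ordered, divide $(0,1)$ into consecutive intervals of lengths $m(y)$ and integrate $\varphi$ over them. By the rearrangement inequality, this *distortion* of $m$ belongs to $\mathscr A(m)$.

Second, if $\nu\in\mathscr A(m)$ and $\xi\sim m$, then the quantile function $\varphi$ of $D=\nu(\xi)/m(\xi)$ belongs to $\Phi$. Indeed, for a copy of $Z$ comonotone with $D$,

$$\rho_\varphi(Z)=\mathbb E\big[D\,\mathbb E[Z\mid\xi]\big]\le\rho(\mathbb E[Z\mid\xi])\le\rho(Z).$$

In particular, the values of $D$ lie in $[1/R^*,R^*]$, and their ratios are at most $R^*$.

Assume (21), and let (5) hold. The second fact gives $m(S)=1$ and $\langle w_-,m_k\rangle\le R^*\langle w_+,m_k\rangle$. Choose $\theta>1$ with $w+\delta e\ge\theta w_+-w_-$. Given $h$ and $\varepsilon>0$, choose $\varphi\in\Phi$ such that $\theta R(\varphi)>R^*$ and $\rho_\varphi(h(\xi))\ge\sigma(h,m)-\varepsilon$.

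Order $Y$ by placing $\{w<0\}$ first, then $\{w=0\}$ by increasing $h$, and $\{w>0\}$ last. Let $\nu_k$ be the corresponding distortion of $m_k$. Its densities on the first and last groups tend to $\varphi(0+)$ and $\varphi(1-)$. Hence $\langle w+\delta e,\nu_k\rangle\ge0$ for large $k$. Moreover, $\langle h,\nu_k\rangle\to\rho_\varphi(h(\xi))$. Letting $\varepsilon\downarrow0$ proves (6).

Conversely, suppose $\rho$ separates time scales, and fix $r<r'<R^*$. Take a law $m$ and a vector $h$ on a finite set $S$, and let $\mu$ attain $\sigma(h,m)$. Form $m_k$ by rescaling $m$ and adding two outcomes of probability $1/k$ each, on which $h=0$ and $w$ equals $1$ and $-r'$. A spectrum in $\Phi$ with $R(\varphi)>r'$ shows that $\sigma(w,m_k)\ge0$ for large $k$.

Choose $\delta>0$ with $(r'-\delta)/(1+\delta)\ge r$, and take $\mu_k$ from Definition 2. Its masses on the two new outcomes have ratio at least $r$. Hence the spectrum $\varphi_k\in\Phi$ of its density satisfies $R(\varphi_k)\ge r$. Since $\varphi_k\le R^*$,

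$$\rho_{\varphi_k}(h(\xi))\ge\langle h,\mu_k\rangle-o(1)\to\sigma(h,m).$$

This proves (21) for simple variables. Uniform approximation extends it to bounded variables. □

*Example 2* A coherent expectile is represented by all densities whose largest and smallest values have ratio at most a constant $R^*$ [2]. The supremum is reached with two-valued densities of ratio exactly $R^*$. By Theorem 6, expectiles separate time scales.

## 9 Relation to min–max Markov control models

As explained in [16, Sect. 10], a risk-averse model is a game in which an opponent observes the control and then chooses a law in $\mathscr A(Q(x,u))$. Within the class of measures considered here, Theorem 1 identifies the opponents against whom the game always has an asymptotic value.

With finite control sets, the proofs of Lemmas 3 and 4 use Definition 2 only along constant sequences, where it holds trivially. Every $\rho$ then gives a limit, which is consistent with the positive results of [10]. The dichotomy appears when the controller can tune the rate of a transition, as in Example 1.

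In Vigeral's counterexample [20], both players can move to better states at a small risk of adverse absorption. In Example 1, the opponent can change each probability only by a bounded factor. Oscillation arises there because one distortion has to serve two time scales: it must raise the operating cost and also keep the rare gamble unfavorable. Theorem 1 shows that, for law invariant coherent measures satisfying (1), this conflict is the only obstruction to convergence in finite-state models with compact control sets.
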